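# Limits of Efficient Multi-Task Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task feature learning estimates $m$ regression vectors that share a small set of features. Gong, Ye and Zhang analyzed a multi-stage algorithm for this problem under a condition that allows a large sparse condition number $\kappa$. Their squared error bound per coefficient has order $\kappa^2$, whereas exhaustive search achieves order $\kappa$. In this paper, we study how much of this gap an efficient method can close. We show that every convex regularizer chosen independently of the data has error of order at least $\kappa^2$, however many tasks there are. We then construct instances on which low-degree polynomial methods cannot do better than $\kappa^2/\sqrt m$. We match this with a polynomial-time algorithm whose error is $\kappa+\kappa^2/\sqrt m$, up to logarithms. Thus, under the low-degree hypothesis, about $\kappa^2$ tasks are necessary and sufficient for reaching the minimax rate efficiently. Under the same hypothesis, the signal strength that their theorem requires of a feature can be lowered from $\kappa m$ to $\kappa m^{3/4}$, and no further.

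## 1. Introduction

Related regression tasks often depend on a common small set of features. Convex methods for exploiting this include the group Lasso (Huang and Zhang, 2010; Lounici et al., 2011) and the dirty model (Jalali et al., 2010). Gong et al. (2012) proposed a non-convex alternative, the MSMTFL algorithm, and proved that it removes a logarithmic factor from the Lasso bound when all relevant features are strong. Their condition on the designs lets the sparse condition number $\kappa$ grow linearly with the sparsity level. In that regime the main loss is no longer a logarithm. Their squared error bound, like the known bounds for the group Lasso, exceeds the minimax rate by a factor $\kappa$.

For a single task, there is evidence that ill-conditioning is a computational obstacle. Zhang et al. (2014) proved a conditional lower bound on the prediction error of estimators with sparse output. Lin et al. (2026) proved one on the sparsity of approximate least squares solutions. Closest to our work, Kelner et al. (2024) and Buhai et al. (2024) derived sample size lower bounds from sparse PCA with a negative spike, a model that Ding et al. (2021) used to study RIP certification.

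These results do not say what happens as tasks are added. With orthogonal designs, a feature is detectable once its energy, summed over tasks, exceeds about $\sqrt m$ times the noise level (see Kolar et al., 2011). Balasubramanian et al. (2013) also used second moments across tasks to improve on the group Lasso, in a random effects model. We ask how many tasks are needed to overcome ill-conditioning when the coefficients are arbitrary.

**Contributions**: The table summarizes our results in terms of the squared error per coefficient, defined in Eq. (1). Constants and logarithms are omitted.

| Method | Worst-case error | Reference |
|---|---|---|
| Exhaustive search (minimax) | $\kappa$ | Section 2.1 |
| MSMTFL, or any fixed convex regularizer | at least $\kappa^2$ | Theorem 1 |
| Low-degree methods | at least $\kappa+\kappa^2/\sqrt m$ | Theorem 2 |
| Algorithm 1 (polynomial time) | at most $\kappa+\kappa^2/\sqrt m$ | Theorem 3 |

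The main result is Theorem 2. It hides a different direction of small variance in the design of each task. The directions share their support but have independent signs, so the tasks can pool their evidence only at rate $\sqrt m$. Theorem 3 shows that both exponents in this bound are sharp. All three theorems are unconditional. Extending Theorem 2 to all polynomial-time algorithms requires the low-degree hypothesis (Remark 2).

**Notations**: The columns of $W\in\mathbb R^{d\times m}$ are $\mathbf w_i$ and its rows are $\mathbf w^j$. The matrix $W_{\mathcal S}$ keeps the rows in $\mathcal S$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean or operator norm. Following Gong et al. (2012), $\|W\|_{2,1}^2=\sum_j\|\mathbf w^j\|_1^2$, so that $\|W\|_F\le\|W\|_{2,1}\le\sqrt m\|W\|_F$. We set $L=\ln(dmn)$. The letter $C$ denotes universal constants that may change between occurrences.

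**Organization**: Section 2 gives the setting and the lower bound for regularization. Section 3 presents the computational lower bound, and Section 4 the matching algorithm. Section 5 derives these two results from lemmas that are proved in the Appendix. Section 6 concludes.

## 2. The Setting and the Limits of Regularization

### 2.1 The Setting

We observe $X_i\in\mathbb R^{n\times d}$ and $\mathbf y_i=X_i\bar{\mathbf w}_i+\boldsymbol\delta_i$ for $i=1,\dots,m$. The noise vectors are independent $N(0,\sigma^2I)$, and $\bar W$ has at most $r$ nonzero rows. We measure the error by

$$\mathrm{Err}(\hat W)=\frac{n}{\sigma^2rm^2}\|\hat W-\bar W\|_{2,1}^2.\tag{1}$$

Let $\rho^+_{max}(t)$ and $\rho^-_{min}(t)$ be the largest and smallest values of $\|X_i\mathbf u\|^2/n$ over all tasks and all $t$-sparse unit vectors $\mathbf u$.

**Definition 1.** Let $\kappa\ge3$, $s=\lceil2(\kappa-1)r\rceil$ and $k=2r+2s\le d$. The designs are *$\kappa$-regular* if $\rho^+_{max}(s)\le1$ and $\rho^-_{min}(k)\ge1/\kappa$.

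We note that $\frac83\kappa r\le2s<k\le4\kappa r$. Since $\kappa\le1+s/(2r)$, these designs satisfy the sparse eigenvalue condition of Gong et al. (2012). At a fixed confidence level, their theorem gives $\mathrm{Err}=O(\kappa^2)$ after enough stages, provided that every nonzero row satisfies

$$\|\bar{\mathbf w}^j\|_1\ge C\kappa m\sigma\sqrt{\ln(dm)/n}.\tag{2}$$

For comparison, the standard analysis of least squares over all sets of $r$ rows gives $\mathbb E\,\mathrm{Err}\le C\kappa(1+\ln d/m)$. Order $\kappa$ is unavoidable even with known support, as the case $X_i^TX_i/n=I/\kappa$ shows.

We will often use *normalized units*, in which $X_i$ is divided by $\sqrt n$, $\mathbf y_i$ by $\sigma$, and $\bar W$ by $\sigma/\sqrt n$. The noise then has unit variance and the columns have norm at most one.

### 2.2 Convex Regularizers and MSMTFL

Each stage of MSMTFL solves a weighted Lasso. The first stage gives every row the weight $\lambda$. A later stage changes this weight to zero on the rows whose $\ell_1$-norm in the previous stage was at least $\theta>0$.

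**Theorem 1.** *Let $n\ge d$. The suprema below are over $\kappa$-regular designs and matrices $\bar W$ with at most $r$ nonzero rows.*

*(a) Let $d\ge\kappa^2r$. Let $\hat W$ minimize $\sum_i\|X_i\mathbf w_i-\mathbf y_i\|^2+\Omega(W)$, where $\Omega$ is any proper convex function that does not depend on the designs or responses. Then $\sup\mathbb E\,\mathrm{Err}(\hat W)\ge\kappa^2/(2\pi)$. This remains true if the nonzero rows must exceed any given norm.*

*(b) Let $d\ge\max\{C,(4\kappa rm)^8\}$. For every fixed $\lambda$, $\theta$ and number of stages, MSMTFL has $\sup\mathbb E\,\mathrm{Err}\ge\kappa^2\ln d/8$.*

**Proof.** We use normalized units and scale the loss to $\frac12\sum_i\|X_i\mathbf w_i-\mathbf y_i\|^2$. We need two instances.

- The *null* instance has $X_i^TX_i=I$ and $\bar W=0$. Here $Z=[X_i^T\mathbf y_i]_i$ has independent $N(0,1)$ entries.
- A *spiked* instance has $X_i^TX_i=I-(1-1/\kappa)\mathbf v_i\mathbf v_i^T$ and $\bar W=bV$. Here $V$ has entries $\pm1/\sqrt r$ on a set $\mathcal S$ of $r$ rows and is zero elsewhere.

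Both are $\kappa$-regular, and $|\langle W,V\rangle|\le\|W_{\mathcal S}\|_{2,1}$ for every $W$.

(a) Suppose that $R^2=\sup\mathbb E\|\hat W-\bar W\|_{2,1}^2$ is finite. Let $\hat W_0$ be the estimate on the null instance, so that $G_0=Z-\hat W_0\in\partial\Omega(\hat W_0)$. Some fixed set $\mathcal S$ of $r$ rows has $\mathbb E\|(\hat W_0)_{\mathcal S}\|_{2,1}^2\le R^2r/d\le R^2/\kappa^2$. Put $V=\mathrm{sign}(Z_{\mathcal S})/\sqrt r$. The inequality

$$\langle G_0,V\rangle\ge\sqrt{2/\pi}\,m\sqrt r-R/\kappa$$

holds in expectation. We fix a realization of $Z$ for which it holds.

On the spiked instance with this $V$, write $\hat W=bV+\Delta$. The matrix $G$ with columns $X_i^T\boldsymbol\delta_i-X_i^TX_i\Delta_i$ belongs to $\partial\Omega(\hat W)$. Monotonicity of $\partial\Omega$ gives

$$\langle G-G_0,\;bV+\Delta-\hat W_0\rangle\ge0.$$

The second moments of $G$ and $\Delta$ stay bounded as $b\to\infty$. Dividing by $b$, we get $\liminf_b\mathbb E\langle G,V\rangle\ge\langle G_0,V\rangle$. On the other hand, $\mathbb E\langle G,V\rangle=-\mathbb E\langle\Delta,V\rangle/\kappa\le R/\kappa$. Hence $2R/\kappa\ge\sqrt{2/\pi}\,m\sqrt r$, which proves (a).

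(b) Suppose first that $\lambda^2\le\ln d$. On the null instance, every stage has $|\hat w_{ji}|\ge|z_{ji}|-\lambda$. Therefore

$$\mathbb E\|\hat W\|_{2,1}^2\ge d\Pr(|z_{11}|\ge\sqrt{\ln d}+1)\ge d^{1/3}\ge\kappa^2rm^2\ln d.$$

If $\lambda^2>\ln d$, take a spiked instance with $b=\kappa\sqrt{r\ln d}/2$. On $\mathcal S$, the entries of $X_i^T\mathbf y_i$ have mean $\pm\sqrt{\ln d}/2$ and variance at most one. With probability at least $1-2rmd^{-1/8}\ge1/2$, all of them are smaller than $\lambda$ in absolute value. The problem separates over $\mathcal S$ and its complement, so the rows in $\mathcal S$ then stay zero at every stage. The squared error is at least $\|\bar W\|_{2,1}^2=\kappa^2rm^2\ln d/4$. ∎

**Remark 1.** Sending the signal to infinity to expose the bias of a convex estimator is an idea from Bellec (2018). In (a), the null instance forces that bias to be large for every regularizer. This covers the Lasso, the group Lasso and the dirty model.

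## 3. A Computational Lower Bound

The designs in Theorem 1 are invertible, and methods other than regularization can handle them. We now hide the same spikes in designs with $n\ll d$. Assume

$$\kappa\ge18,\qquad d\ge r^4,\qquad C_0\kappa r\ln d\le n\le r^2/m,\tag{3}$$

where $C_0$ is a large universal constant. Define

$$\tau=\max\{\sqrt{m\ln d},\ln d\},\qquad\beta=1-\frac3\kappa,\qquad\gamma^2=\frac{r\tau}{12mn}.$$

The *planted distribution* $\mathbb P$ is generated as follows. Choose a uniformly random set $\mathcal S$ of $r$ features. Let $\mathbf v_1,\dots,\mathbf v_m$ have independent uniform entries $\pm1/\sqrt r$ on $\mathcal S$ and zeros elsewhere. For task $i$, draw $n$ independent samples

$$(\mathbf x,y)\sim N(0,I+D_i),\qquad D_i=\begin{pmatrix}-\beta\mathbf v_i\mathbf v_i^T&\gamma\mathbf v_i\\ \gamma\mathbf v_i^T&0\end{pmatrix}.$$

The rows of $X_i$ are the vectors $\sqrt{2/3}\,\mathbf x$, and the responses are the values $y$. Conditioning on $\mathbf x$ shows that this is a regression model with

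$$\bar{\mathbf w}_i=\kappa\gamma\mathbf v_i/\sqrt6,\qquad\sigma^2=1-\kappa\gamma^2/3\in[1/2,1].$$

Every nonzero row of $\bar W$ has $\ell_1$-norm $A=\kappa\sqrt{m\tau/(72n)}$. The zero estimator therefore has $\mathrm{Err}\ge\kappa^2\tau/(72m)$.

The *null distribution* $\mathbb Q$ is the same with $D_i=0$. It is a regression model with zero coefficients and unit noise variance.

**Theorem 2.** *Assume Eq. (3), and let $D=r^2/(4n)$.*

*(a) Under both $\mathbb P$ and $\mathbb Q$, the designs are $\kappa$-regular with probability at least $1-1/d$.*

*(b) Every polynomial $f$ of degree at most $D$ in the designs and responses satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le Cd^{-1/5}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*(c) Every estimator whose entries are such polynomials satisfies*
$$\max\left\{\mathbb E_{\mathbb Q}\|\hat W\|_{2,1}^2,\ \mathbb E_{\mathbb P}\|\hat W-\bar W\|_{2,1}^2\right\}\ge(1-Cd^{-1/12})\frac{\kappa^2rm\tau}{72n}.$$

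*(d) Suppose that an arbitrary estimator, which may know all the parameters including $\sigma$, achieves $\|\hat W-\bar W\|_{2,1}\le\|\bar W\|_{2,1}/40$ with $\mathbb P$-probability $\alpha$. Then polynomial-time postprocessing gives a test that accepts with probability at least $\alpha-1/d$ under $\mathbb P$ and at most $1/d$ under $\mathbb Q$.*

**Remark 2.** The low-degree hypothesis (Hopkins, 2018; Kunisky et al., 2019), applied to this pair, says that (b) with $D=d^{\Omega(1)}$ excludes polynomial-time tests with constant advantage. It is an unproved assumption, of the kind used by Kelner et al. (2024). Under it, (d) implies that every polynomial-time estimator has

$$\mathrm{Err}=\Omega\left(\kappa^2\left(\sqrt{\frac{\ln d}m}+\frac{\ln d}m\right)\right)$$

with probability tending to one. In the range of Eq. (3) and for large $\kappa$, the minimax rate therefore requires $m=\Omega(\kappa^2\ln d)$ tasks. For example, $\kappa=r^{0.25}$, $n=r^{1.3}$ and $d=r^4$ allow every $m\le r^{0.7}$. This includes the critical value $\kappa^2=r^{0.5}$, and the degree is $D=r^{0.7}/4$.

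**Remark 3.** The rows of the hard instance have $\ell_1$-norm $\Omega(\kappa\sigma m^{3/4}(\ln d)^{1/4}/\sqrt n)$. By the proof of (d) and Remark 2, this signal strength does not allow an efficient method to estimate $\bar W$ even to a small constant relative error. So the factor $\kappa m$ in Eq. (2) cannot be reduced below $\kappa m^{3/4}$. This is a purely computational barrier when $m\ll\kappa^2\ln d$ and $\kappa$ is large, since exhaustive search then has small relative error.

## 4. A Matching Algorithm and Its Error Bound

### 4.1 The Algorithm

We use normalized units and stack the responses as $Y=\boldsymbol\mu+Z\in\mathbb R^{mn}$, with $Z\sim N(0,I)$. For a feature set $\mathcal U$, let $P_{\mathcal U}$ be the block diagonal projection onto the columns indexed by $\mathcal U$ in each task.

For $|\mathcal U|<k$ and $j\notin\mathcal U$, let $\mathbf q_i(\mathcal U,j)$ be the unit vector along the residual of column $j$ of $X_i$ after this projection. The residual is nonzero by regularity. Define

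$$\mathbf a(\mathcal U,j)=\big(\mathbf q_i(\mathcal U,j)^T\mathbf y_i\big)_{i=1}^m.$$

Adding feature $j$ lowers the residual sum of squares by $\|\mathbf a(\mathcal U,j)\|^2$, of which about $m$ is due to noise. We set $\epsilon=10^{-3}$, $p=\lceil2L/\epsilon\rceil$, $g=\sqrt m\,L^{3/2}$ and

$$\psi(\mathbf a)=g^p+(\|\mathbf a\|^2-m)_+^p+\sum_{i=1}^ma_i^{2p}.$$

We also use the standard splitting of Gaussian data (see Rasines and Young, 2023). Given positive weights $t_c$ with sum one, draw independent $\boldsymbol\xi_c\sim N(0,I/t_c)$. The vectors $Y+\boldsymbol\xi_c-\sum_{c'}t_{c'}\boldsymbol\xi_{c'}$ are then independent $N(\boldsymbol\mu,I/t_c)$. We call them copies of $Y$.

**Algorithm 1: Multi-Stage Randomized Selection**

1. Put $\ell_*=\lceil60L\rceil$ and $\varsigma^2=4\ell_*+2$. Make $2\ell_*+1$ copies of variance $\varsigma^2$ and one copy of variance 2.
2. On the first copy, minimize $\|\mathbf w_i\|_1+2\sqrt{\kappa r}\|X_i\mathbf w_i-\mathbf y_i\|$ for each task. Let $\mathcal I$ index the $r$ rows of largest Euclidean norm.
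3. For $\ell=1,\dots,\ell_*$:
   - *Selection.* Take a new copy and set $\mathcal U=\mathcal I$. Repeat $2s$ times: add one $j\notin\mathcal U$, drawn with probability proportional to $\psi(\mathbf a(\mathcal U,j)/\varsigma)$.
   - *Pruning.* On a new copy, compute the least squares estimate $\tilde W$ on $\mathcal U$. Let $\mathcal I$ index the $r$ rows in $\mathcal U$ with the largest values of $\|\tilde{\mathbf w}^j\|^2-\varsigma^2\sum_i[(X_{i,\mathcal U}^TX_{i,\mathcal U})^{-1}]_{jj}$.
4. On the copy of variance 2, compute the least squares estimate $\tilde W$ on the last $\mathcal U$. Output $\hat W=\tilde W_{\mathcal I}$.

The algorithm runs in polynomial time, since Step 2 only needs to be solved to constant additive accuracy.

### 4.2 Parameter Estimation Error Bound

**Theorem 3.** *Assume $\rho^+_{max}(1)\le1$ and $\rho^-_{min}(k)\ge1/\kappa$. Let $\nu^2=C_1\sigma^2\kappa^2\sqrt m\,L^{5/2}/n$, where $C_1$ is a large universal constant. Let $r_w$ be the number of rows with $0<\|\bar{\mathbf w}^j\|<\nu$. Given $r$, $\kappa$ and $\sigma$, Algorithm 1 satisfies*

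$$\mathbb E\|\hat W-\bar W\|_F^2\le\frac{C\sigma^2\kappa rm}n+r_w\nu^2,\qquad\text{and hence}\qquad\mathbb E\,\mathrm{Err}\le C\left(\kappa+\frac{r_w}r\,\frac{\kappa^2L^{5/2}}{\sqrt m}\right).$$

*If $r_w=0$, then $\mathcal I$ contains every nonzero row with probability at least $1-1/d$.*

**Remark 4.** The minimax rate is reached when $m\ge\kappa^2L^5$, with no condition on the signal. The error is also $O(\kappa)$ for every $m$ once each nonzero row has $\ell_1$-norm at least $\sqrt m\,\nu=\Theta(\kappa\sigma m^{3/4}L^{5/4}/\sqrt n)$. These statements match Remarks 2 and 3 up to logarithms.

**Remark 5.** Suppose the columns have norm $\sqrt n$ and the condition of Gong et al. (2012) holds with some $s'\ge4r$. Then Theorem 3 applies with $\kappa=\max\{3,1/\rho^-_{min}(2r+2s')\}$. Our noise assumption is stronger than theirs, since they allow sub-Gaussian noise.

## 5. Proofs of Theorems 2 and 3

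We state five lemmas and then derive the two theorems. Let $\Lambda_V$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ given $V=[\mathbf v_1,\dots,\mathbf v_m]$. Let $\Lambda_V^{\le D}$ be its projection in $L^2(\mathbb Q)$ onto polynomials of degree at most $D$.

**Lemma 1.** *Under Eq. (3),*
$$\mathbb E_{\mathbb Q}\big(\mathbb E_V\Lambda_V^{\le D}-1\big)^2\le Cd^{-5/12},\qquad\mathbb E_{\mathbb Q}\big\|\mathbb E_V[\bar W\Lambda_V^{\le D}]\big\|_F^2\le Cd^{-5/12}\|\bar W\|_F^2.$$

The other lemmas concern Algorithm 1 in normalized units. We state them for a copy of unit variance, and the general case follows by scaling. For a feature set $\mathcal U$, let $\mathcal M(\mathcal U)$ be the set of nonzero rows of $\bar W$ outside $\mathcal U$. Define

$$M(\mathcal U)=\|\bar W_{\mathcal M(\mathcal U)}\|_F^2,\qquad B(\mathcal U)=\|(I-P_{\mathcal U})\boldsymbol\mu\|^2.$$

Consider a selection step that starts from a fixed set $\mathcal U_0$ of size $r$ and produces $\mathcal U_1,\dots,\mathcal U_{2s}$. Put $r_0=|\mathcal M(\mathcal U_0)|$ and

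$$G_t=\sum_{j\in\mathcal M(\mathcal U_t)}\big(P_{\mathcal U_t\cup\{j\}}-P_{\mathcal U_t}\big).$$

**Lemma 2.** *Let $t<2s$. Let $\Gamma$ be a matrix determined by the first $t$ selections, with $0\preceq\Gamma\preceq G_t$. Then $\mathbb E[Y^T\Gamma Y-\mathrm{tr}\,\Gamma]\ge-Cr_0g$.*

Lemma 2 is the main step. All $2s$ selections use the same data, so a relevant feature that has been passed over may have unusually little noise energy, and this could mask its signal. The lemma bounds the deficit by $Cg$ per feature, independently of $t$. Randomized selection is a known way to control adaptivity (McSherry and Talwar, 2007; Dwork et al., 2015), but the usual bounds grow with the number of rounds. Here they do not, because the selected directions are orthogonal.

**Lemma 3.** $\ \kappa\,\mathbb EB(\mathcal U_{2s})\le0.38\,M(\mathcal U_0)+C\kappa^2r_0g$.

Lemma 3 combines Lemma 2 with the classical $1/t$ rate of forward selection (Barron et al., 2008). Its noise term involves $g\approx\sqrt m$ in place of $m$.

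**Lemma 4.** *Pruning a fixed set $\mathcal U$ of size $r+2s$ gives a set $\mathcal I$ with*
$$\mathbb EM(\mathcal I)\le2.01\,\kappa B(\mathcal U)+C\kappa g\,\mathbb E|\mathcal M(\mathcal I)|+e^{-9L}.$$

**Lemma 5.** *The set found in Step 2 satisfies $\mathbb EM(\mathcal I)\le Ce^{3L}$.*

Lemmas 3 and 4 make each stage a contraction. Lemma 5 shows that $O(L)$ stages suffice, whatever the size of $\bar W$.

### 5.1 Proof of Theorem 2

(a) Write $X_i=\sqrt{2/3}\,H_i\Sigma_i^{1/2}$ with $H_i$ standard Gaussian. Here $\Sigma_i=I-\beta\mathbf v_i\mathbf v_i^T$ under $\mathbb P$, and $\Sigma_i=I$ under $\mathbb Q$. If $\mathbf u$ is $k$-sparse, then $\Sigma_i^{1/2}\mathbf u$ is $(k+r)$-sparse. We apply Lemma 6 and a union bound over the $m\le d$ tasks. With probability at least $1-1/d$,

$$\tfrac13\mathbf u^T\Sigma_i\mathbf u\le\|X_i\mathbf u\|^2/n\le\mathbf u^T\Sigma_i\mathbf u\tag{4}$$

for all $i$ and all $k$-sparse $\mathbf u$. Since $(3/\kappa)I\preceq\Sigma_i\preceq I$, this proves (a).

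(b) This follows from the first bound of Lemma 1 and the Cauchy–Schwarz inequality.

(c) We have $\|\bar W\|_{2,1}^2=m\|\bar W\|_F^2=\kappa^2rm\tau/(72n)$. We may assume that $\mathbb E_{\mathbb Q}\|\hat W\|_F^2\le m\|\bar W\|_F^2$, as otherwise the claim holds. Since $m\le r\le d^{1/4}$, the second bound of Lemma 1 gives

$$\mathbb E_{\mathbb P}\langle\hat W,\bar W\rangle\le C\sqrt m\,d^{-5/24}\|\bar W\|_F^2\le Cd^{-1/12}\|\bar W\|_F^2.$$

The nonzero entries of $\bar W$ have equal magnitude, so $\langle\bar W-\hat W,\bar W\rangle\le\|\hat W-\bar W\|_{2,1}\|\bar W\|_F/\sqrt m$. Thus $\mathbb E_{\mathbb P}\|\hat W-\bar W\|_{2,1}\ge(1-Cd^{-1/12})\|\bar W\|_{2,1}$, and Jensen's inequality gives (c).

(d) Let $\mathcal I$ index the $r$ rows of $\hat W$ of largest $\ell_1$-norm. Let $\hat{\mathbf v}_i$ have entries $\mathrm{sign}(\hat w_{ji})/\sqrt r$ on $\mathcal I$, with $\mathrm{sign}(0)=1$, and zeros elsewhere. The test accepts if $\min_i\|X_i\hat{\mathbf v}_i\|^2/n<1/3$. Under $\mathbb Q$, it rejects whenever Eq. (4) holds.

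Under $\mathbb P$, let $e_j=\|\hat{\mathbf w}^j-\bar{\mathbf w}^j\|_1$, and suppose that $\sum_je_j^2\le rA^2/1600$. Pair each $j\in\mathcal S\setminus\mathcal I$ with a distinct $j'\in\mathcal I\setminus\mathcal S$. Each pair has $e_j+e_{j'}\ge A$, so $|\mathcal S\setminus\mathcal I|\le r/800$.

Moreover, $\sum_{j\in\mathcal S}e_j\le rA/40$, and each wrong sign on $\mathcal S$ contributes at least $A/m$ to this sum. Some task $i$ therefore has at most $r/40$ wrong signs, and $\langle\hat{\mathbf v}_i,\mathbf v_i\rangle\ge1-1/800-1/20>0.94$. When Eq. (4) holds,

$$\|X_i\hat{\mathbf v}_i\|^2/n\le1-\tfrac56(0.94)^2<\tfrac13,$$

and the test accepts. ∎

### 5.2 Proof of Theorem 3

We use normalized units. Let $\mathcal I_\ell$ be the set after stage $\ell$, and put $M_\ell=\mathbb EM(\mathcal I_\ell)$. Every set $\mathcal I$ satisfies

$$|\mathcal M(\mathcal I)|\le r_w+M(\mathcal I)/\nu^2.$$

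We apply Lemmas 3 and 4 conditionally on the earlier copies, with the noise terms multiplied by $\varsigma^2\le CL$. For large $C_1$, the resulting coefficients of $|\mathcal M(\mathcal I_{\ell-1})|$ and $|\mathcal M(\mathcal I_\ell)|$ are at most $\nu^2/100$. Hence

$$0.99M_\ell\le0.78M_{\ell-1}+0.02r_w\nu^2+\varsigma^2e^{-9L}.$$

This gives $M_\ell\le0.8M_{\ell-1}+0.03r_w\nu^2+2\varsigma^2e^{-9L}$. By Lemma 5,

$$M_\ell\le0.15r_w\nu^2+Ce^{-8L}\qquad\text{for }\ell\in\{\ell_*-1,\ell_*\}.\tag{5}$$

The last copy is independent of $\mathcal U$ and $\mathcal I$. The bias of least squares on $\mathcal U$ has at most $k$ nonzero rows, so its squared Frobenius norm is at most $\kappa B(\mathcal U)$. Each entry of the estimate has variance at most $2\kappa$. Therefore

$$\mathbb E\|\hat W-\bar W\|_F^2\le M_{\ell_*}+\kappa\,\mathbb EB(\mathcal U)+2\kappa rm.$$

Lemma 3 bounds the middle term by $0.39M_{\ell_*-1}+0.01r_w\nu^2$, and Eq. (5) gives the error bound. If $r_w=0$, Markov's inequality bounds the probability of missing a row by $M_{\ell_*}/\nu^2\le1/d$. ∎

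## 6. Conclusions

We have studied how the error of multi-task feature learning depends on the conditioning of the designs. A fixed convex regularizer loses a factor $\kappa$ against the minimax rate for every number of tasks, and so does MSMTFL. An efficient algorithm reduces this factor to $1+\kappa/\sqrt m$, up to logarithms, and low-degree methods cannot reduce it further.

Three questions remain. The first is to close the logarithmic gap. The second is to find the efficient rate when $\kappa m$ exceeds $r$, which Eq. (3) excludes. The third is to replace the low-degree hypothesis by a reduction from a standard hard problem.

## Appendix

## A. Proofs of Lemmas 1 to 5

### A.1 Proof of Lemma 1

For a symmetric matrix $E$ with $\|E\|<1$, let $\Lambda_E$ be the density of $N(0,I+E)$ relative to $N(0,I)$. Gaussian integration gives $\langle\Lambda_E,\Lambda_{E'}\rangle=\det(I-EE')^{-1/2}$. The Ornstein–Uhlenbeck operator with correlation $\sqrt z$ maps $\Lambda_E$ to $\Lambda_{zE}$, and multiplies the Hermite component of degree $2t$ by $z^t$. Odd components vanish. The inner product of the components of degree $2t$ is therefore the coefficient of $z^t$ in $\det(I-zEE')^{-1/2}$, and this series converges absolutely on $[0,1]$.

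This applies to $D_i$, because $I+D_i\succ0$ and the largest eigenvalue of $D_i$ is at most $\gamma<1$. Let $V'$ be an independent copy of $V$, and put $R_i=\langle\mathbf v_i,\mathbf v_i'\rangle$. The nonzero eigenvalues of $D_iD_i'$ are those of $\begin{pmatrix}-\beta R_i&\gamma\\ \gamma R_i&0\end{pmatrix}^2$. Hence the $n$ samples of task $i$ contribute the factor

$$f(z,R_i)=\left[(1-z\gamma^2R_i)^2-z\beta^2R_i^2\right]^{-n/2}.$$

Given $|\mathcal S\cap\mathcal S'|=h$, the variables $rR_i$ are independent sums of $h$ random signs. Let $R$ have the law of $R_i$, and put $F_h(z)=(\mathbb Ef(z,R))^m$. Then $F_0=1$.

We can write

$$f(z,R)=(1-z\gamma^2R)^{-n}\left[1-z\beta^2R^2(1-z\gamma^2R)^{-2}\right]^{-n/2}.$$

So each Taylor coefficient of $f$ in $z$ is a polynomial in $R$ with nonnegative coefficients. All moments of $R$ are nonnegative, and hence $F_h$ has nonnegative coefficients. Put $h_0=D/2=r^2/(8n)$. The sum $c_h$ of the coefficients of $F_h$ up to order $h_0$ satisfies

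$$c_h\le z^{-h_0}F_h(z)\qquad\text{for all }z\in(0,1].\tag{6}$$

For $h\ge1$, take $z=\min\{1,h_0/h\}$, so that $z^{-h_0}\le e^h$. We have $zR^2\le zh/r\le r/(8n)\le1/8$ and $\gamma^2\le1/12$. Thus $u=2z\gamma^2R+zR^2$ satisfies $|u|\le1/2$ and $u^2\le zR^2$. It follows that

$$f(z,R)\le(1-u)^{-n/2}\le e^{n(u+u^2)/2}\le e^{nz\gamma^2R+nzR^2}.$$

The variable $R$ is sub-Gaussian with variance proxy $h/r^2$, and $4nzh/r^2\le1/2$. By the Cauchy–Schwarz inequality,

$$\mathbb Ef(z,R)\le\cosh(2n\gamma^2/r)^{h/2}\,(1-4nzh/r^2)^{-1/4}\le\cosh\big(\tau/(6m)\big)^{h/2}e^{2nh/r^2}.$$

Since $\ln\cosh x\le\min\{x^2/2,x\}$ for $x\ge0$, we have $\frac m2\ln\cosh(\tau/(6m))\le\frac1{12}\ln d$. Together with $mn\le r^2$ and Eq. (6), this gives $c_h\le(e^3d^{1/12})^h$.

The overlap equals $h$ with probability at most $(r^2/d)^h/h!\le d^{-h/2}/h!$. The first quantity in the lemma is therefore

$$\sum_{h\ge1}\Pr(|\mathcal S\cap\mathcal S'|=h)\,c_h\le\exp(e^3d^{-5/12})-1\le Cd^{-5/12}.$$

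For the second quantity, we use $\langle\bar W,\bar W'\rangle=\|\bar W\|_F^2\,m^{-1}\sum_iR_i$. This replaces $F_h(z)$ by $\mathbb E[(m^{-1}\sum_iR_i)\prod_if(z,R_i)]$. The new function also has nonnegative coefficients. It vanishes for $h=0$ and is at most $F_h(z)$, so the same bound applies. ∎

### A.2 Proof of Lemma 2

The function $\psi$ is convex and twice continuously differentiable. Its root $N=\psi^{1/p}$ satisfies

$$\max\{g,\|\mathbf a\|^2-m,\|\mathbf a\|_\infty^2\}\le N(\mathbf a)\le(1+\epsilon)\max\{g,\|\mathbf a\|^2-m,\|\mathbf a\|_\infty^2\}.\tag{7}$$

Differentiating $\psi$ and using the left inequality gives

$$\partial_i^2\psi\le\big(2p+4p(p-1)+2p(2p-1)\big)N^{p-1}\le8p^2\psi/g.\tag{8}$$

Fix a path $\pi=(j_1,\dots,j_t)$. Its probability given $Y$ is

$$p_\pi(Y)=\prod_{u\le t}\frac{\psi(\mathbf a(\mathcal U_{u-1},j_u))}{\Psi_u},\qquad\Psi_u=\sum_{j\notin\mathcal U_{u-1}}\psi(\mathbf a(\mathcal U_{u-1},j)).$$

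Let $f$ be $p_\pi$ times the density of $Y$, and put $\boldsymbol\xi=\nabla\ln f$. The first two derivatives of $\ln f$ grow at most polynomially, so we may integrate by parts:

$$\int fY^T\Gamma\boldsymbol\xi=-\mathrm{tr}\,\Gamma\int f,\qquad\int f\boldsymbol\xi^T\Gamma\boldsymbol\xi=\int f\,\mathrm{tr}\big(\Gamma(I-\nabla^2\ln p_\pi)\big).$$

As in the proof of the Cramér–Rao inequality, we expand $\int f(Y+\boldsymbol\xi)^T\Gamma(Y+\boldsymbol\xi)\ge0$. Summing over paths gives

$$\mathbb E[Y^T\Gamma Y-\mathrm{tr}\,\Gamma]\ge\mathbb E\,\mathrm{tr}(\Gamma\nabla^2\ln p_\pi).\tag{9}$$

The numerators of $p_\pi$ depend only on $P_{\mathcal U_t}Y$. They contribute nothing to the trace, because $0\preceq\Gamma\preceq G_t$ implies $\Gamma P_{\mathcal U_t}=0$. For the denominators, $\nabla^2\ln\Psi_u\preceq\nabla^2\Psi_u/\Psi_u$, and the latter matrix is positive semidefinite. Hence

$$-\mathrm{tr}(\Gamma\nabla^2\ln p_\pi)\le\sum_{u\le t}\mathrm{tr}(G_t\nabla^2\Psi_u)/\Psi_u.$$

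Let $Q_{i,u}$ be the projection onto $\mathbf q_i(\mathcal U_{u-1},j_u)$, and let $K_{i,u}=\mathbb E[Q_{i,u}\mid Y,j_1,\dots,j_{u-1}]$. By Eq. (8), the $i$-th diagonal block of $\nabla^2\Psi_u/\Psi_u$ is at most $(8p^2/g)K_{i,u}$. The matrix $G_t$ is block diagonal, and each block has trace at most $r_0$. Therefore

$$-\mathrm{tr}(\Gamma\nabla^2\ln p_\pi)\le\frac{8p^2r_0}g\sum_{i=1}^m\Big\|\sum_{u\le t}K_{i,u}\Big\|.\tag{10}$$

It remains to bound these norms. Given $Y$ and the earlier selections, the mean of $e^{-Q_{i,u}}$ is $I-(1-1/e)K_{i,u}$, whose logarithm is at most $-K_{i,u}/2$. By Lemma 7, the process $\mathrm{tr}\exp\big(\sum_{u\le t}(K_{i,u}/2-Q_{i,u})\big)$ is a supermartingale in $t$ with initial value $n$.

The selected directions in task $i$ are orthonormal, so $\sum_uQ_{i,u}\preceq I$. Jensen's inequality then gives

$$\mathbb E\Big\|\sum_{u\le t}K_{i,u}\Big\|\le2(1+\ln n)\le2L.$$

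By Eqs. (9) and (10), the quantity in the lemma is at least $-16p^2r_0mL/g$. This is at least $-Cr_0g$, since $g^2=mL^3$. ∎

### A.3 Proof of Lemma 3

If $r_0=0$, then $B(\mathcal U_0)=0$ and there is nothing to prove. Otherwise let $T=\lceil2sr_0/r\rceil$, so that $T\le2s$ and $\frac83\kappa r_0\le T\le5\kappa r_0$. Write $M=M(\mathcal U_0)$, $B_t=B(\mathcal U_t)$, $b_t=\mathbb EB_t$ and $N_t=N(\mathbf a(\mathcal U_{t-1},j_t))$. Since $B_t$ is non-increasing, it suffices to bound $b_T$.

*The selected score is large.* For at most $d$ positive numbers $x_j$, the power mean inequality gives $\sum_jx_j^{p+1}/\sum_jx_j^p\ge d^{-1/p}\max_jx_j$. Since $d^{1/p}\le1+\epsilon$, Eq. (7) yields

$$(1+\epsilon)r_0\,\mathbb EN_{t+1}\ge\mathbb E\sum_{j\in\mathcal M(\mathcal U_t)}\big(\|\mathbf a(\mathcal U_t,j)\|^2-m\big)=\mathbb E[Y^TG_tY-\mathrm{tr}\,G_t].\tag{11}$$

Let $\boldsymbol\rho=(I-P_{\mathcal U_t})\boldsymbol\mu$. Its $i$-th block is a combination of the vectors $\mathbf q_i(\mathcal U_t,j)$ with $j\in\mathcal M(\mathcal U_t)$. The coefficients are at most $|\bar w_{ji}|$ in absolute value, because the columns have norm at most one. By the Cauchy–Schwarz inequality, $\boldsymbol\rho\boldsymbol\rho^T\preceq MG_t$.

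We apply Lemma 2 with $\Gamma=G_t-\boldsymbol\rho\boldsymbol\rho^T/M$. The right side of Eq. (11) is then at least

$$\mathbb E[\langle\boldsymbol\rho,Y\rangle^2-B_t]/M-Cr_0g.$$

Now $\langle\boldsymbol\rho,Y\rangle=B_t+\sqrt{B_t}\,\zeta$, where $|\zeta|$ is bounded by the largest absolute value of at most $d^T$ standard normal variables. So $\mathbb E\zeta^4\le C(TL)^2$. Young's inequality gives $\langle\boldsymbol\rho,Y\rangle^2-B_t\ge(1-\epsilon)B_t^2-C(\zeta^4+1)$. The mean of this is at least $(1-\epsilon)(b_t^2-x^2)$ with $x=CTL$. Since $N_{t+1}\ge0$, we obtain for $t<T$

$$(1+\epsilon)\mathbb EN_{t+1}+Cg\ge\frac{(1-\epsilon)(b_t-x)_+^2}{r_0M}.\tag{12}$$

*A large score means progress.* Split the selected vector into its signal and noise parts, $\mathbf a(\mathcal U_{t-1},j_t)=\boldsymbol\alpha_t+\boldsymbol\eta_t$. Then $\|\boldsymbol\alpha_t\|^2=B_{t-1}-B_t$. By Eq. (7) and Young's inequality,

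$$N_t\le(1+\epsilon)^2(B_{t-1}-B_t)+Ce_t,\tag{13}$$

where, with $0/0=0$,

$$e_t=g+\langle\boldsymbol\alpha_t,\boldsymbol\eta_t\rangle^2/\|\boldsymbol\alpha_t\|^2+(\|\boldsymbol\eta_t\|^2-m)_+ +\|\boldsymbol\eta_t\|_\infty^2.$$

Along any deterministic path, the vectors $\boldsymbol\alpha_t$ are fixed and the vectors $\boldsymbol\eta_t$ are independent $N(0,I_m)$. Hölder's inequality and the chi-square moment generating function give $\mathbb E\exp(e_t/(C\sqrt{mL}))\le e^{CL}$. We multiply over $t$, sum over the at most $d^T$ paths, and apply Jensen's inequality. For the random path this gives

$$\mathbb E\sum_{t\le T}e_t\le C\sqrt{mL}\,(T\ln d+CTL)\le CTg.\tag{14}$$

*The recursion.* By Eqs. (12) and (13),

$$b_{t+1}\le b_t-0.99\frac{(b_t-x)_+^2}{r_0M}+C\,\mathbb Ee_{t+1}.$$

With the same $C$, the sequence $\phi_t=b_t-x-C\sum_{u\le t}\mathbb Ee_u$ satisfies $\phi_{t+1}\le\phi_t-0.99(\phi_t)_+^2/(r_0M)$. If $\phi_T>0$, then $1/\phi_t$ increases by at least $0.99/(r_0M)$ at every step. In either case,

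$$\phi_T\le\frac{r_0M}{0.99T}\le\frac{0.38M}\kappa.$$

By Eq. (14), $b_T\le0.38M/\kappa+C\kappa r_0g$. ∎

### A.4 Proof of Lemma 4

Let $W^\circ=\mathbb E\tilde W$ and $\Delta=W^\circ-\bar W$. The matrix $\Delta$ has at most $k$ nonzero rows, so $\|\Delta\|_F^2\le\kappa B(\mathcal U)$.

For $j\in\mathcal U$, the noise in row $j$ of $\tilde W$ has independent Gaussian entries of variance at most $\kappa$. The algorithm subtracts exactly the sum of these variances. Its score $E_j$ therefore satisfies

$$\big|E_j-\|\mathbf w^{\circ j}\|^2\big|\le\epsilon\|\mathbf w^{\circ j}\|^2+\omega_j.$$

Here $\omega_j$ is $1/\epsilon$ times the squared noise component along $\mathbf w^{\circ j}$, plus the absolute deviation of the squared noise norm from its mean. Thus $\Pr(\omega_j>t)\le C\exp(-t/(C\kappa\sqrt m))$. Put $\omega=\max_j\omega_j$. Since $g\ge\sqrt mL$ and $\kappa\le d$, a large enough $C$ gives $\mathbb E(\omega-C\kappa g)_+\le e^{-10L}$.

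A missed row $j\notin\mathcal U$ has $\|\bar{\mathbf w}^j\|=\|\Delta^j\|$. Since $|\mathcal I|=r$, each missed row $j\in\mathcal U$ can be paired with a distinct $j'\in\mathcal I$ such that $\bar{\mathbf w}^{j'}=0$. From $E_j\le E_{j'}$ we get

$$(1-\epsilon)\|\mathbf w^{\circ j}\|^2\le(1+\epsilon)\|\Delta^{j'}\|^2+2\omega.$$

Using $\|\bar{\mathbf w}^j\|^2\le2\|\Delta^j\|^2+2\|\mathbf w^{\circ j}\|^2$ and summing over the missed rows gives

$$M(\mathcal I)\le2.01\|\Delta\|_F^2+5|\mathcal M(\mathcal I)|\,\omega.$$

The lemma follows by taking expectations, since $5|\mathcal M(\mathcal I)|\le5r\le e^L$. ∎

### A.5 Proof of Lemma 5

Fix a task and drop its index. Let $\mathbf u\ne0$ be the estimation error and $\mathbf z$ the noise. Comparing the objective with its value at $\bar{\mathbf w}$, and allowing additive accuracy one, gives

$$\|\mathbf u\|_1+2\sqrt{\kappa r}\|X\mathbf u\|\le2\sqrt r\|\mathbf u\|+4\sqrt{\kappa r}\|\mathbf z\|+1.\tag{15}$$

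We use Maurey's sampling argument, as in Oliveira (2016). Let $\mathbf u'$ be the average of $k$ independent vectors, each equal to $\|\mathbf u\|_1\mathrm{sign}(u_j)\mathbf e_j$ with probability $|u_j|/\|\mathbf u\|_1$. Put $H=X^TX-I/\kappa$. Since $\mathbf u'$ is $k$-sparse,

$$0\le\mathbb E\,\mathbf u'^TH\mathbf u'\le(1-1/k)\,\mathbf u^TH\mathbf u+(1-1/\kappa)\|\mathbf u\|_1^2/k.$$

Thus $\|\mathbf u\|^2\le\kappa\|X\mathbf u\|^2+\frac{\kappa-1}{k-1}\|\mathbf u\|_1^2$. As $4r(\kappa-1)\le k-2$, this implies

$$2\sqrt r\|\mathbf u\|\le2\sqrt{\kappa r}\|X\mathbf u\|+\Big(1-\frac1{2k}\Big)\|\mathbf u\|_1.$$

Substituting into Eq. (15) gives $\|\mathbf u\|_1\le2k(4\sqrt{\kappa r}\|\mathbf z\|+1)$, so $\mathbb E\|\mathbf u\|^2\le Cd^3n$. By the pairing argument of Section A.4, $M(\mathcal I)$ is at most twice the total squared error over the tasks. Hence $\mathbb EM(\mathcal I)\le Cd^3mn\le Ce^{3L}$. ∎

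## B. Lemmas from the Literature

**Lemma 6** (Baraniuk et al., 2008). *Let $H\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries, with $d\ge2$ and $n\ge Ct\ln d$. With probability at least $1-d^{-2}$, every $t$-sparse $\mathbf u$ satisfies $\frac12\|\mathbf u\|^2\le\|H\mathbf u\|^2/n\le\frac32\|\mathbf u\|^2$.*

**Lemma 7** (Tropp, 2011, from Lieb's concavity theorem). *For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $S$, we have $\mathbb E\,\mathrm{tr}\exp(H+S)\le\mathrm{tr}\exp(H+\ln\mathbb Ee^S)$.*
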